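# Spectral Densities of Rapidly Mixing Random Fields: An Algebraic Characterization, with Application to Spatial Linear Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nonparametric spatial statistics usually assumes that a stationary field on $\mathbb Z^N$ satisfies $\alpha(A,B)\le\min(|A|,|B|)\,\psi(\operatorname{dist}(A,B))$. We determine, in every dimension, the spectral densities compatible with this assumption when $\psi$ decays faster than every power and the field has a moment of order above two. They are the densities $w=\sum_l g_lP_l$, where the sum is finite, the $g_l$ are smooth, and the $P_l$ are trigonometric polynomials with $\int|P_l|^2/w<\infty$. The Gaussian field with any such density satisfies the assumption. Geometric decay of $\psi$ corresponds to analytic $g_l$. For linear fields with non-Gaussian innovations of finite third moment and finite Fisher information, the criterion is the same representation for the transfer function. For $N\ge3$, a Baire-generic exponentially decaying filter is either invertible or produces a deterministic field. Finally, for finite-variance fields that mix without the cardinality factor, the possible zero sets of the spectral density are exactly the symmetric algebraic subsets of the torus.

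**Keywords:** random field; strong mixing; spectral density; spatial linear process; polynomial ideal; real algebraic set

## 1. Introduction

Much of the asymptotic theory for spatial data rests on one assumption: the strong mixing coefficient between two sets of sites is at most the smaller cardinality times a decreasing function of their distance. It underlies the work of Tran [1] on density estimation, of Hallin, Lu and Tran [2] on local linear regression, and of Laksaci et al. [3] on functional expectile regression. Such results need a high polynomial rate or a geometric rate. The example offered in [3, Remark 1] is the spatial linear process, under supplementary conditions. This raises the question of which fields satisfy the assumption.

For Gaussian time series, the corresponding questions have classical answers. Kolmogorov and Rozanov [4] reduced mixing to a linear problem, which Helson and Sarason [5] solved. Ibragimov characterized the rates, and showed that geometric mixing is equivalent to analyticity of the spectral density (see [6, Chapter V]). A criterion for interlaced mixing of sequences appears in [7, Theorem 20.3]. Sufficient conditions for non-Gaussian linear sequences are given in [8,9].

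For $N\ge2$, the mixing rates known to us for these models assume a spectral density bounded away from zero or an invertible filter [10–12]. Rozanov [13] gave a qualitative criterion for linear regularity, namely that $|P|^2/w$ be integrable for some nonzero trigonometric polynomial $P$. Bradley [14,15] showed that mixing without a cardinality factor forces a continuous spectral density. He also constructed fields for which the factor cannot be omitted [16].

In this work, we obtain necessary and sufficient conditions in every dimension, for rates faster than every power and for geometric rates. They cover Gaussian fields and linear fields with regular non-Gaussian innovations. The condition on the spectral density is necessary for every stationary field with more than two moments.

The conditions are algebraic, and no decay of the covariances implies them. For instance, a planar Gaussian field whose analytic spectral density vanishes on just one oval of an irreducible curve with two ovals cannot mix rapidly.

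Section 2 presents the model and Section 3 the hypotheses. The main results are in Section 4. Section 5 applies them to exponentially decaying covariances and filters, and Section 6 concludes. The remaining proofs are in Appendix A.

## 2. Methodology

### 2.1. The Spatial Mixing Structure

Let $(X_j)_{j\in\mathbb Z^N}$ be a real, centered, strictly stationary field with finite variance. Distances between sites are taken in the maximum norm $|\cdot|$. Put

$$\alpha(A,B)=\sup\{|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|:\ E\in\sigma(X_j,j\in A),\ E'\in\sigma(X_j,j\in B)\}.$$

The assumption under study is that, for some $\psi\downarrow0$ and all disjoint finite sets $A,B$,

$$\alpha(A,B)\le\min(|A|,|B|)\,\psi(\operatorname{dist}(A,B)).\tag{1}$$

By approximation, (1) extends to infinite $B$. If a functional field $(\mathcal X_j,\mathcal Y_j)$ satisfies (1), then so does every real measurable function of $(\mathcal X_j,\mathcal Y_j)$. Our necessary conditions therefore apply to the response and to each score of the curves, given the stated moments.

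A *linear field* is one of the form

$$X_j=\sum_{k\in\mathbb Z^N}a_k\,\xi_{j+k},\tag{2}$$

where $a\in\ell^2$ is real and nonzero, and the $\xi_j$ are i.i.d. with mean zero and variance one.

### 2.2. The Ideal of a Spectral Density

Integrals over $\mathbb T^N=(\mathbb R/2\pi\mathbb Z)^N$ use normalized Lebesgue measure. Write $\hat c(t)=\sum_jc_je^{\mathrm ij\cdot t}$, $X(c)=\sum_jc_jX_j$ and $\xi(c)=\sum_jc_j\xi_j$. The field has spectral density $w$ if, for all finitely supported $c$,

$$\mathbb E|X(c)|^2=\int|\hat c|^2w=:\|c\|_w^2.$$

For (2), $X(c)=\xi(a*c)$ and $w=|\hat a|^2$.

Let $\mathcal P$ be the ring of complex trigonometric polynomials. It is a Noetherian unique factorization domain. Let $\mathcal P_r$ consist of the polynomials whose frequencies satisfy $|j|<r$. A subset of $\mathbb T^N$ is *algebraic* if it is the set of common zeros of a family in $\mathcal P$. With the convention $0/0=0$, define the ideal

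$$J=J(w)=\Big\{P\in\mathcal P:\ \int\frac{|P|^2}{w}<\infty\Big\}.$$

It is finitely generated and stable under complex conjugation. For continuous $w$, we write $Z=\{w=0\}$.

**Remark 1.** If $J=0$, the field is *deterministic*: for every $r$, $X_0$ lies in the closed linear span of $\{X_j:|j|\ge r\}$. This is classical [13] and is recovered in the proof of Lemma 1. A nonzero deterministic field violates (1) for every $\psi\downarrow0$.

## 3. Hypotheses and Notation

We treat two regimes together.

- In the **rapid regime**, a sequence is *fast* if it is $O(r^{-s})$ for every $s$, and $\mathcal C$ is the algebra of smooth complex functions on $\mathbb T^N$.
- In the **geometric regime**, a sequence is *fast* if it is $O(e^{-\gamma r})$ for some $\gamma>0$, and $\mathcal C$ is the algebra of real-analytic complex functions on $\mathbb T^N$.

In both regimes, a function belongs to $\mathcal C$ if and only if its Fourier coefficients decay fast. We denote by $J\mathcal C$ the set of finite sums $\sum_lg_lP_l$ with $g_l\in\mathcal C$ and $P_l\in J$. Functions equal almost everywhere are identified, and $C$ denotes a constant that may change.

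The following conditions are used where stated.

**(C1)** $\mathbb E|X_0|^q<\infty$ for some $q>2$.

**(C2)** The field is linear, $\xi_0$ is not Gaussian, and $\mathbb E|\xi_0|^q<\infty$ for some $q\ge3$.

**(C3)** The field is linear, and $\xi_0$ has an absolutely continuous density $\pi$ with Fisher information $I=\int(\pi')^2/\pi<\infty$.

By Rosenthal's inequality, (C2) implies (C1). After standardization, (C2) and (C3) hold for the Laplace and logistic laws, and for Student laws with more than three degrees of freedom.

We rely on five published facts.

**(F1)** (Davydov; see [12, Section 1.2].) If $\alpha$ is the mixing coefficient between $F$ and $G$ and $1/q+1/q'<1$, then $|\operatorname{Cov}(F,G)|\le C\alpha^{1-1/q-1/q'}\|F\|_q\|G\|_{q'}$.

**(F2)** (Kolmogorov and Rozanov [4].) For a Gaussian field, $\alpha(A,B)$ is at most the largest correlation between a linear form in $(X_j)_{j\in A}$ and one in $(X_j)_{j\in B}$.

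**(F3)** (Malgrange [17, Chapter VI].) On an open subset of $\mathbb R^N$, a module of smooth vector-valued functions generated by finitely many analytic ones is closed in $C^\infty$. By a partition of unity, $JC^\infty$ is therefore closed in $C^\infty(\mathbb T^N)$.

**(F4)** (Cartan; see [18, Chapters 6 and 7].) On a Stein manifold, a finitely generated ideal of holomorphic functions is closed under locally uniform convergence. It contains every function whose germs all belong to the corresponding local ideals. We apply this to the polyannuli $\{|\operatorname{Im}t|<\varepsilon\}$ around $\mathbb T^N$.

**(F5)** (Bradley [14,15].) Suppose that a strictly stationary field with finite variance satisfies

$$\sup\{\alpha(A,B):\operatorname{dist}(A,B)\ge r\}\to0\quad\text{as }r\to\infty.\tag{3}$$

Then the same holds for the maximal correlation, and the field has a continuous spectral density.

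## 4. Main Results

**Theorem 1.** *Let $w\ge0$ be even and integrable on $\mathbb T^N$, with $\int w>0$. In either regime, the following are equivalent:*

*(i) some stationary field with spectral density $w$ satisfies (C1), and (1) with a fast $\psi$;*

*(ii) the Gaussian field with spectral density $w$ satisfies (1) with a fast $\psi$;*

*(iii) $w\in J(w)\,\mathcal C$.*

**Theorem 2.** *Assume (C2) and (C3). In either regime, the field (2) satisfies (1) with a fast $\psi$ if and only if*

$$\hat a=\sum_{l=1}^mg_lP_l\quad\text{for some }g_l\in\mathcal C\text{ and }P_l\in\mathcal P\text{ with }P_l/\hat a\in L^2.\tag{4}$$

*Necessity uses only (C2), and sufficiency uses only (C3).*

The next result applies to a single polynomial rate, and to (3) with no rate.

**Theorem 3.** *(a) Assume (C1), and (1) with $\psi(r)=O(r^{-\theta})$, where $\theta(1-2/q)>N$. Then the field has a continuous spectral density $w$. Some algebraic subset of $Z$ contains every point near which $1/w$ is not integrable. If $N=2$ and $\theta(1-2/q)>4$, then $Z$ itself is algebraic.*

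*(b) In every dimension, if a strictly stationary field with finite variance satisfies (3), then $Z$ is algebraic. Every algebraic set $Z=-Z$ arises in this way.*

The proofs use five lemmas. The first rests on Kolmogorov's interpolation duality, as used for fields in [13].

**Lemma 1.** *Assume (1), and let $w$ be bounded. Let $F\in L^q$, $q>2$, be a complex function of $(X_j)_{|j|\le r_0}$. There is $f\in L^2$ with $\mathbb E[X(c)\bar F]=\int\hat c\bar f$ for all finitely supported $c$. For each $r>r_0$, there is $P_r\in J\cap\mathcal P_r$ with*

$$\|f-P_r\|_2\le C\psi(r-r_0)^{1/2-1/q}.$$

**Lemma 2.** *Let $f\in L^2$ and $P_r\in J\cap\mathcal P_r$.*

*(a) If $\|f-P_r\|_2=O(r^{-s})$ with $s>N/2+m$, then $P_{2^n}\to f$ in $C^m$.*

*(b) If $\|f-P_r\|_2$ is fast, then $f\in J\mathcal C$.*

*(c) If $f\in J\mathcal C$, there are $Q_r\in\mathcal P_r$ such that $\int|f-Q_r|^2/w$ is fast.*

**Lemma 3.** *If $J\ne0$, there are $C$ and $\kappa\ge1$ such that $\|c\|_1\le Cn^\kappa\|c\|_w$ for every $c$ with at most $n$ nonzero terms.*

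The fourth lemma recovers the filter from a nonlinear statistic. That non-Gaussianity reveals the phase of a filter is familiar from [19].

**Lemma 4.** *Assume (C2) and $\hat a\ne0$ almost everywhere. There is $F\in L^q$, a function of finitely many $X_j$, such that $u_j=\mathbb E[F\xi_j]$ is summable and $\hat u$ has no zero. Moreover, if $\hat a\in\mathcal C$ or $\bar{\hat a}\hat u\in\mathcal C$, then $\hat u\in\mathcal C$.*

The fifth uses shifts of the innovations, in the spirit of [8,9], and the Hellinger bound of [20]. We write $\Pi_U$ for the orthogonal projection onto a subspace $U$, and $\Pi_S$ for the projection onto $\ell^2(S)$.

**Lemma 5.** *Assume (C3). Let $U,V$ be finite-dimensional subspaces of real $\ell^2(\mathbb Z^N)$, and let $S$ be a finite set with complement $T$. Suppose that $\Pi_T\Pi_U$ and $\Pi_S\Pi_V$ have Hilbert–Schmidt norm at most $\varepsilon$. Then the mixing coefficient between $(\xi(u))_{u\in U}$ and $(\xi(v))_{v\in V}$ is at most $8\sqrt I\,\varepsilon$.*

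**Proof of Theorem 1.** Clearly (ii) implies (i). Under (i), the covariances are summable by (F1), so $w$ is bounded. Lemma 1 with $F=X_0$ has $f=w$, and Lemma 2(b) gives (iii).

Assume (iii). Then $J\ne0$, so $w>0$ almost everywhere. By Lemma 2(c), there are $Q_r\in\mathcal P_r$ such that $\varepsilon_r=(\int|w-Q_r|^2/w)^{1/2}$ is fast. Let $c,d$ be supported on sets $A,B$ at distance at least $r$, with $n=|A|\le|B|$. Since $\int\hat c\bar{\hat d}Q_r=0$, the Cauchy–Schwarz inequality and Lemma 3 give

$$\Big|\int\hat c\,\bar{\hat d}\,w\Big|=\Big|\int\hat c\,\bar{\hat d}\,(w-Q_r)\Big|\le\|c\|_1\|d\|_w\,\varepsilon_r\le Cn^\kappa\varepsilon_r\|c\|_w\|d\|_w.$$

By (F2),

$$\alpha(A,B)\le\min(1,Cn^\kappa\varepsilon_r)\le n\,(C\varepsilon_r)^{1/\kappa}.\tag{5}$$

The decreasing envelope of $(C\varepsilon_r)^{1/\kappa}$ is fast, which proves (ii). □

**Proof of Theorem 2.** Condition (4) says that $\hat a\in J\mathcal C$.

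*Necessity.* By Theorem 1, $w$ is bounded and $J\ne0$, so $\hat a\ne0$ almost everywhere. Take $F$ from Lemma 4. Since $\mathbb E[X(c)\bar F]=\int\hat c\,\hat a\,\bar{\hat u}$, the function in Lemma 1 is $f=\bar{\hat a}\hat u$. Lemma 2(b) gives $f\in J\mathcal C$. Lemma 4 then gives $1/\hat u\in\mathcal C$. Hence $\bar{\hat a}\in J\mathcal C$, and (4) follows by conjugation.

*Sufficiency.* Under (4), $J\neq0$ and $\tau_r=(\sum_{|j|\ge r}a_j^2)^{1/2}$ is fast. By Lemma 2(c), there are $Q_r\in\mathcal P_r$ such that $\eta_r=\|1-Q_r/\hat a\|_2$ is fast. Let $\operatorname{dist}(A,B)\ge2r$ and $n=|A|\le|B|$. Put

$$S=\{j:\operatorname{dist}(j,A)<r\},\quad U=\{a*c:\operatorname{supp}c\subset A\},\quad V=\{a*d:\operatorname{supp}d\subset B\},$$

with $c,d$ real. For $u=a*c\in U$, Lemma 3 gives

$$\|\Pi_Tu\|_2\le\|c\|_1\tau_r\le Cn^\kappa\tau_r\|u\|_2.$$

For $v=a*d\in V$ and $j\in S$, the $j$th Fourier coefficient of $\hat dQ_r$ vanishes. Therefore

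$$|v_j|=\Big|\int e^{-\mathrm ij\cdot t}\,\hat v\,(1-Q_r/\hat a)\Big|\le\eta_r\|v\|_2.$$

As $\dim U\le n$ and $|S|\le n(2r)^N$, Lemma 5 yields

$$\alpha(A,B)\le Cn^{\kappa+1/2}(\tau_r+r^{N/2}\eta_r).$$

We conclude as in (5). □

## 5. Application to Exponentially Decaying Covariances and Filters

For $N=1$, every nonzero analytic density or transfer function satisfies our criteria, because its zeros can be divided out by a polynomial. This section describes what happens for $N\ge2$.

We begin with the plane. An *arc of multiplicity $k$* is a connected regular analytic curve in $Z$, near each point of which $w$ is comparable to the $2k$th power of the distance to the curve.

**Corollary 1.** *Let $N=2$. Put $f=w$ for a Gaussian field, and $f=\hat a$ for a field satisfying (C2) and (C3). Suppose that $f$ is analytic and not identically zero. Then (1) holds at a geometric rate if and only if every arc, of any multiplicity $k$, lies in the zero set of an irreducible $p\in\mathcal P$ such that $f/p^k$ is analytic on $\mathbb T^2$.*

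In any dimension, call a zero of $\hat a$ *simple* if $\nabla\operatorname{Re}\hat a$ and $\nabla\operatorname{Im}\hat a$ are linearly independent there. Say that $\hat a$ has *regular zeros* if all its zeros are simple, or if $\hat a$ is real and $\nabla\hat a\ne0$ on $Z$. Then $Z$ is a manifold. We call it *nonsingular algebraic* if it is algebraic and, at each of its points, the gradients of the real-valued polynomials vanishing on $Z$ span the normal space.

**Corollary 2.** *Assume (C2) and (C3), and let $\hat a$ be analytic with regular zeros. The following are equivalent:*

*(i) condition (1) holds with $\psi(r)=O(r^{-\theta})$ for some $\theta$ such that $\theta(1-2/q)>N+2$;*

*(ii) condition (1) holds at a geometric rate;*

*(iii) $Z$ is nonsingular algebraic.*

With $q>4$ moments, as in [3], the exponent $\theta=2N+4$ is enough in (i).

**Corollary 3.** *Let $N\ge3$. In the Banach space of real filters with $\sum_j|a_j|e^{|j|}<\infty$, there is a dense $G_\delta$ set on which either $\hat a$ has no zero or the field (2) is deterministic. In particular, deterministic fields are generic in the nonempty open set of filters having a simple zero.*

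Thus the invertibility assumed in the classical sufficient conditions is generically necessary in three or more dimensions.

**Example 1** (a deterministic planar field). Let $\hat a=\cos t_1-\frac14e^{\cos t_2}$. Its zeros are regular, so every $P\in J$ vanishes on $Z$. The product of the four functions $P(\pm t_1,\pm t_2)$ is a polynomial in $(x,y)=(\cos t_1,\cos t_2)$. It vanishes on an arc of $x=e^y/4$, so it is zero. Hence $J=0$.

**Example 2** (one oval out of two). Let $p=\cos t_1\cos t_2-\frac12$. With $z_l=e^{\mathrm it_l}$, it is a unit times $(z_1^2+1)(z_2^2+1)-2z_1z_2$. This quadratic in $z_2$ is primitive, and its discriminant $-4(z_1^4+z_1^2+1)$ is not a square. So $p$ is irreducible. Its zero set consists of two ovals, on which $\nabla p\ne0$. The even analytic functions

$$b_\pm=\cos t_1+\cos t_2\mp\sqrt{2+(\cos t_1-\cos t_2)^2}$$

satisfy $b_+b_-=4p$, and each vanishes on exactly one oval. A polynomial vanishing on one oval is divisible by $p$, so a single oval is not algebraic. By Theorem 3(a), the Gaussian field with $\hat a=b_+$ violates (1) for every rate $O(r^{-\theta})$ with $\theta>2$.

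**Example 3** (dependence on the innovation law). Let $\hat a=b_+^2b_-$. Then $J=p^2\mathcal P$. Since $w=16b_+^2p^2$, the Gaussian field satisfies (1) at a geometric rate. However, $\hat a/p^2=16/b_-$ is unbounded. With the same filter and any innovations satisfying (C2), condition (1) fails for every rapidly decreasing $\psi$.

**Example 4** (the cardinality factor is needed). For $N=4$, let

$$w=\big(\cos t_1-\tfrac14e^{\cos t_2}\big)^2+\sin^2t_3+\sin^2t_4.$$

Here $w$ is comparable to the squared distance to a manifold of codimension three, so $1\in J$. The Gaussian field therefore satisfies (1) at a geometric rate. By the argument of Example 1, $Z$ is not algebraic, so (3) fails.

## 6. Concluding Remarks

At rapid and geometric rates, the usual spatial mixing assumption is governed by the ideal $J(w)$. A Gaussian field satisfies it exactly when $w\in J\mathcal C$. A linear field with regular non-Gaussian innovations satisfies it exactly when $\hat a\in J\mathcal C$. For these models, mixing cannot be inferred from the decay of covariances or coefficients once the spectral density has non-isolated zeros.

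Two questions remain open here. For a fixed polynomial rate, we have a necessary condition in general and an equivalence only in the setting of Corollary 2. For (3), we have characterized the possible zero sets, but not the densities themselves.

## Appendix A

**Proof of Lemma 1.** The map $X(c)\mapsto\hat c$ extends to an isometry from the closed linear span of the field onto $L^2(w)$. Let $g$ correspond to the projection of $F$ onto this span. Then $f=gw$ has the required property.

Write $g=g'+g''$, where $g'$ lies in the closed span of $\{e^{\mathrm ij\cdot t}:|j|\ge r\}$ and $g''$ is orthogonal to that span. The Fourier coefficients of $g''w$ vanish for $|j|\ge r$, so $P_r:=g''w$ belongs to $\mathcal P_r$. Since $\int|P_r|^2/w=\int|g''|^2w<\infty$, we have $P_r\in J$. In particular, $g''=0$ when $J=0$, which gives Remark 1.

Let $G$ be the random variable corresponding to $g'$. It is centered and measurable with respect to $(X_j)_{|j|\ge r}$. By (1) and (F1),

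$$\|G\|_2^2=\mathbb E[G\bar F]\le C\psi(r-r_0)^{1/2-1/q}\|F\|_q\|G\|_2.$$

Finally, $\|f-P_r\|_2=\|g'w\|_2\le\|w\|_\infty^{1/2}\|G\|_2$. □

**Proof of Lemma 2.** (a) The Cauchy–Schwarz inequality on the coefficients gives $\|P\|_{C^m}\le Cr^{N/2+m}\|P\|_2$ for $P\in\mathcal P_r$. Hence $\sum_n\|P_{2^{n+1}}-P_{2^n}\|_{C^m}<\infty$.

(b) In the rapid regime, apply (a) for every $m$, and then (F3). In the geometric regime, $P_{r+1}-P_r$ has frequencies $|j|\le r$ and norm $O(e^{-\gamma r})$. Thus $P_r$ converges uniformly on $\{|\operatorname{Im}t|<\gamma/(2N)\}$, and (F4) applies.

(c) Write $f=\sum_lg_lR_l$ with $R_l\in J$. For large $r$, let $g_{l,r}$ be the Fourier partial sum of $g_l$ in $\mathcal P_{r-r_1}$, where $r_1$ bounds the frequencies of all the $R_l$. Then $Q_r=\sum_lg_{l,r}R_l\in\mathcal P_r$, and

$$\Big(\int\frac{|f-Q_r|^2}{w}\Big)^{1/2}\le\sum_l\|g_l-g_{l,r}\|_\infty\Big(\int\frac{|R_l|^2}{w}\Big)^{1/2},$$

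which is fast. □

**Proof of Lemma 3.** Take $0\ne P\in J$. By Weierstrass preparation and compactness, small negative powers of $|P|$ are integrable. Hölder's inequality applied to $w^{-\varepsilon}=(|P|^2/w)^\varepsilon|P|^{-2\varepsilon}$ shows that $K:=\int w^{-\varepsilon}<\infty$ for some $\varepsilon\in(0,1)$.

Put $\eta=(2Kn)^{-1/\varepsilon}$. The set $\{w<\eta\}$ has measure at most $1/(2n)$. Since $|\hat c|^2\le n\|c\|_2^2$, this set carries at most half of $\int|\hat c|^2=\|c\|_2^2$. Therefore

$$\|c\|_w^2\ge\frac\eta2\|c\|_2^2\ge\frac{\eta}{2n}\|c\|_1^2.$$

The claim holds with $\kappa=(1+1/\varepsilon)/2$. □

**Proof of Lemma 4.** Let $\varphi$ be the characteristic function of $\xi_0$. It is of class $C^3$. On a small interval around zero, $\varphi$ does not vanish and

$$h(x):=\varphi'(x)/\varphi(x)+x\quad\text{satisfies}\quad|h(x)|\le K_0x^2.$$

If $h$ vanished on the whole interval, $\varphi$ would equal $e^{-x^2/2}$ there, and $\xi_0$ would be Gaussian. So we can fix $x_1$ in the interval with $h(x_1)\ne0$. Put $K=K_0x_1^2/|h(x_1)|\ge1$ and $\delta=1/(20K)$.

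As $\hat a\ne0$ almost everywhere, the translates of $a$ span a dense subspace of $\ell^2$. Choose a real, finitely supported $c$ such that $v=a*c$ satisfies $v_0=1$ and $\sum_{j\ne0}v_j^2\le\delta^2$. The number $m=\mathbb Ee^{\mathrm ix_1X(c)}=\prod_j\varphi(x_1v_j)$ is nonzero. Define

$$F=\frac{\mathrm i\,m^{-1}e^{\mathrm ix_1X(c)}+x_1X(c)}{h(x_1)}\in L^q.$$

By independence, $u_j=h(x_1v_j)/h(x_1)$. Hence $u_0=1$ and $|u_j|\le Kv_j^2$. Since $\sum_{j\ne0}|u_j|\le K\delta^2<1$, the function $\hat u$ has no zero. To obtain $\hat u\in\mathcal C$, it suffices to show that $v$ decays fast. This is immediate if $\hat a\in\mathcal C$.

Suppose instead that $\bar{\hat a}\hat u\in\mathcal C$. Put $\check v_j=v_{-j}$ and $y=\check v*u$. Then $\hat y=\bar{\hat c}\,\bar{\hat a}\,\hat u$, so $y$ decays fast. Also $\|y\|_2\le\|v\|_2\|u\|_1<2$. If $u'$ denotes $u$ with its term at zero removed, then $\check v=y-\check v*u'$.

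Let $\Omega(x)=e^x$ in the geometric regime. In the rapid regime, let $\Omega(x)=(1+x)^s$ for an arbitrary $s>0$. For $n\ge1$ and $\gamma\ge0$, the weights $\omega_j=\min(n,\Omega(\gamma|j|))$ are even and satisfy $\omega_{j+k}\le\omega_j\omega_k$. There is $\gamma_0>0$, independent of $n$, such that $\|y\omega\|_2\le2$ for $\gamma\le\gamma_0$.

Put $M(\gamma)=\|v\omega\|_2$. By the Cauchy–Schwarz inequality,

$$\|u'\omega\|_1\le K\sum_{j\ne0}v_j^2\omega_j\le K\delta M(\gamma).$$

Young's inequality now gives

$$M(\gamma)\le2+M(\gamma)^2/20,\qquad0\le\gamma\le\gamma_0.$$

This excludes the value $M(\gamma)=3$. For fixed $n$, the function $M$ is continuous and $M(0)<3$, so $M(\gamma_0)<3$. Letting $n\to\infty$, we obtain $\sum_jv_j^2\Omega(\gamma_0|j|)^2\le9$. Thus $v$ decays fast. □

**Proof of Lemma 5.** As $I\ge1$ by the Cramér–Rao inequality, we may assume $\varepsilon\le1/4$. Then $\|u_S\|_2\ge\|u\|_2/2$ on $U$ and $\|v_T\|_2\ge\|v\|_2/2$ on $V$. Hence there are operators $G:\ell^2(T)\to\ell^2(S)$ and $H:\ell^2(S)\to\ell^2(T)$, of Hilbert–Schmidt norm at most $2\varepsilon$, such that

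$$u_T=G^*u_S\quad(u\in U),\qquad v_S=H^*v_T\quad(v\in V).$$

The operator $H'=H(1-GH)^{-1}$ has Hilbert–Schmidt norm at most $3\varepsilon$ and satisfies $(1-HG)H'=H$. Put

$$Y=\xi_S+G\xi_T,\qquad W=\xi_T+H'Y.$$

Then $\xi(u)=\langle u_S,Y\rangle$ and $\xi(v)=\langle(1-HG)^*v_T,W\rangle$, where all series converge almost surely. So it suffices to bound the mixing coefficient between $Y$ and $W$.

We have $\int(\sqrt{\pi(x-b)}-\sqrt{\pi(x)})^2dx\le Ib^2/4$, and squared Hellinger distances are subadditive over products. A shift by $y\in\ell^2$ therefore changes the law of any family of innovations by at most $\frac12\sqrt I\|y\|_2$ in total variation.

Conditioning on $\xi_T$ shows that the law of $(Y,\xi_T)$ is within $\frac12\sqrt I\,\mathbb E\|G\xi_T\|_2\le\sqrt I\varepsilon$ of that of $(\xi_S,\xi_T)$. Applying the map $(y,x)\mapsto(y,x+H'y)$, we see that the law of $(Y,W)$ is within $\sqrt I\varepsilon$ of that of $(\xi_S,\xi_T+H'\xi_S)$. Conditioning on $\xi_S$ shows that the latter is within $\frac32\sqrt I\varepsilon$ of the law of $(\xi_S,\xi_T)$.

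Thus the law of $(Y,W)$ is within $\frac52\sqrt I\varepsilon$ of a product law. Its mixing coefficient is at most three times this amount. □

**Proof of Theorem 3.** (a) By (F1), the covariances are $O(|j|^{-\theta(1-2/q)})$. They are summable, so $w$ exists and is continuous. By Lemmas 1 and 2(a), $w$ is a uniform limit of elements of $J$. The common zero set of $J$ is therefore contained in $Z$. It contains every point near which $1/w$ is not integrable, by the definition of $J$.

If $N=2$ and $\theta(1-2/q)>4$, then $w\in C^2$. Near any zero $t_0$, we have $w(t)\le C|t-t_0|^2$, so $1/w$ is not integrable there. Hence $Z$ equals the common zero set of $J$.

(b) By (F5), $w$ is continuous. We can also fix $r$ such that all correlations between sets at distance at least $r$ are at most $1/2$ in modulus. Separating real and imaginary parts gives

$$\|c+d\|_w^2\ge\tfrac34\|d\|_w^2\tag{6}$$

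for finitely supported complex $c,d$ whose supports are at distance at least $r$.

Write $\Lambda_R=\{j:|j|\le R\}$ and $e_s(j)=e^{-\mathrm ij\cdot s}$. By Fejér's theorem,

$$\|e_s1_{\Lambda_R}\|_w^2/|\Lambda_R|\to w(s)\quad\text{as }R\to\infty.\tag{7}$$

Suppose that $Z$ is not algebraic. Then there is $t_0$ with $w(t_0)>0$ at which every polynomial vanishing on $Z$ also vanishes. Take $R$ large, and put $K=\Lambda_{R+r}$ and $d_0=e_{t_0}1_{\Lambda_R}$. By (7), $\|d_0\|_w^2\ge\frac34w(t_0)|\Lambda_R|$.

Every linear functional on $\mathbb C^K$ that annihilates all $e_s$, $s\in Z$, annihilates $e_{t_0}$. So there is a finite sum

$$h=\sum_l\gamma_le_{s_l},\qquad s_l\in Z,$$

that coincides with $e_{t_0}$ on $K$. We now repeat this pattern along almost periods of $h$.

Choose a real-valued $w_1\in\mathcal P_{r_1}$ with $\|w-w_1\|_\infty\le w(t_0)/8$, and an integer $L>2(R+r)+r_1$. Classify the points $b\in L\mathbb Z^N\cap[0,M]^N$ according to the cell, in a fixed and sufficiently fine finite partition, that contains the vector $(e_{s_l}(b))_l$. Take the largest class and translate it by minus one of its elements. This gives a set $D\subset L\mathbb Z^N\cap\Lambda_M$ such that

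$$|D|\ge\beta M^N,\qquad\|h(b+\cdot)-h\|_{\ell^2(K)}\le1\quad(b\in D),$$

where $\beta>0$ does not depend on $M$. Define

$$d=\sum_{b\in D}d_0(\cdot-b),\qquad c=h\,1_{\Lambda_{M+R+r}\setminus(D+K)}.$$

The supports of $c$ and $d$ are at distance greater than $r$. By the choice of $L$, $\int|\hat d|^2w_1=|D|\int|\hat d_0|^2w_1$. Replacing $w_1$ by $w$ on both sides, we obtain

$$\|d\|_w^2\ge\tfrac12w(t_0)\,|D|\,|\Lambda_R|.$$

On the other hand,

$$c+d=h1_{\Lambda_{M+R+r}}-\sum_{b\in D}\big(h1_{b+K}-d_0(\cdot-b)\big).$$

The first term has norm $\|\cdot\|_w$ of order $o(M^{N/2})$, by (7) and because $w(s_l)=0$. The terms of the sum have disjoint supports, and each has $\ell^2$ norm at most $1+|K\setminus\Lambda_R|^{1/2}$. Divide (6) by $|D|$ and let $M\to\infty$. This gives

$$\|w\|_\infty\big(1+|K\setminus\Lambda_R|^{1/2}\big)^2\ge\tfrac38w(t_0)|\Lambda_R|.$$

The left side is $O(R^{N-1})$, which is a contradiction for large $R$.

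Conversely, let $Z=-Z$ be the common zero set of $P_1,\dots,P_m$. The Gaussian field with spectral density $\sum_l(|P_l(t)|^2+|P_l(-t)|^2)$ has finite range of dependence, and this density vanishes exactly on $Z$. □

**Proof of Corollary 1.** We work in the geometric regime. By Theorems 1 and 2, we must decide when $f\in J\mathcal C$. Recall that two non-associate irreducible elements of $\mathcal P$ have finitely many common complex zeros, and that each has finitely many singular zeros.

Suppose that $f\in J\mathcal C$, so that $J\ne0$. Fix an arc of multiplicity $k$. Integrability of $|P|^2/w$ forces every $P\in J$ to vanish to order at least $k$ along the arc. Hence some irreducible $p$ vanishes on it. This $p$ is unique up to a unit, and it vanishes to first order at all but finitely many points of the arc. Therefore $J\subset p^k\mathcal P$, and $f/p^k$ is analytic.

For the converse, fix $t_0\in\mathbb T^2$ and factor the germ of $w$ as $w_0\prod_l\phi_l^{2k_l}$. Here the $\phi_l$ are the distinct irreducible real factors with non-isolated real zeros, and $w_0$ has no zero in a punctured neighborhood of $t_0$. The exponents are even because each $\phi_l$ changes sign.

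A half-branch of $\{\phi_l=0\}$ is an arc of multiplicity $k_l$. Let $p_l$ be the polynomial that the hypothesis provides for it. Then $\phi_l$ divides the germ of $p_l$, since coprime germs have at most an isolated common zero. If $P_{t_0}$ is the least common multiple of the $p_l^{k_l}$, Łojasiewicz's inequality [17, Chapter IV] gives, for some $m$,

$$|P_{t_0}|^2/w\le C/|w_0|\le C|t-t_0|^{-2m}\quad\text{near }t_0.$$

Cover the torus by finitely many such neighborhoods. Let $E$ be the set of their centers, $m$ the largest exponent, and $P_0$ the least common multiple of the $P_{t_0}$, $t_0\in E$. Non-associate irreducible polynomials have coprime germs, so $g=f/P_0$ is analytic.

Correct the Fourier partial sums of $g$ by Hermite interpolation of fixed degree on $E$. For large $r$, this gives $g_r\in\mathcal P_r$ such that $\|g-g_r\|_\infty$ is fast and $g-g_r$ vanishes to order $m$ on $E$. Then $|f-P_0g_r|^2/w$ is bounded. As $\int|f|^2/w<\infty$, we get $P_0g_r\in J$. Lemma 2(b) gives $f\in J\mathcal C$. □

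**Proof of Corollary 2.** Near $Z$, the function $|\hat a|$ is comparable to the distance to $Z$, which is a manifold of codimension one or two. Hence $J$ is exactly the ideal of polynomials vanishing on $Z$. Clearly (ii) implies (i).

Assume (i). By Lemma 4, $\hat u$ is analytic and has no zero. By Lemmas 1 and 2(a), $\bar{\hat a}\hat u$ is a $C^1$ limit of elements of $J$. So $\hat a$ vanishes at all common zeros of $J$, and $Z$ is algebraic. At $t\in Z$, the vector $\hat u\nabla\bar{\hat a}$ belongs to the subspace $\{\nabla P(t):P\in J\}$, which is stable under conjugation. This subspace thus contains $\nabla\operatorname{Re}\hat a$ and $\nabla\operatorname{Im}\hat a$, which span the normal space. Taking real parts of the polynomials proves (iii).

Assume (iii). Near a point of $Z$, one or two real-valued elements of $J$ form part of an analytic coordinate system and define $Z$. The germ of $\hat a$ belongs to the ideal they generate. At a point outside $Z$, some element of $J$ does not vanish. So $\hat a$ belongs locally to the ideal generated by $J$ at every point of the torus, and hence of a thin polyannulus. By (F4), condition (4) holds with analytic $g_l$, and Theorem 2 gives (ii). □

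**Proof of Corollary 3.** Let $\mathcal U_r$ be the set of filters such that either $\hat a$ has no zero, or there is a finite set of simple zeros on which no nonzero $P\in\mathcal P_r$ vanishes identically. Simple zeros persist under small perturbations, so $\mathcal U_r$ is open.

We show that $\mathcal U_r$ is dense. Polynomials with real coefficients can interpolate arbitrary complex values and gradients at finitely many points $t_l$, provided the points $\pm t_l$ are all distinct. Let $\hat a(t_0)=0$. If $t_0=-t_0$, then $\operatorname{Im}\hat a$ is odd about $t_0$, so it vanishes somewhere on every small sphere around $t_0$. After subtracting a small real constant, we may therefore assume $t_0\ne-t_0$. A further small perturbation makes $t_0$ simple. In particular, filters with a simple zero exist.

Near $t_0$, the zeros now form a manifold of dimension $N-2\ge1$. Choose $n=\dim\mathcal P_r$ distinct simple zeros $t_1,\dots,t_n$ there. The determinant of evaluation of $\mathcal P_r$ at $n$ points is a nonzero analytic function of those points. It is therefore nonzero at some $t_1',\dots,t_n'$ arbitrarily close to $t_1,\dots,t_n$. Subtract from $\hat a$ a small polynomial of fixed degree, with real coefficients, that interpolates the small values $\hat a(t_l')$. The $t_l'$ become simple zeros, and the new filter lies in $\mathcal U_r$.

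By Baire's theorem, $\bigcap_r\mathcal U_r$ is a dense $G_\delta$ set. Every $P\in J$ vanishes at every simple zero, because $1/w$ is not integrable near it. So for a filter in this intersection, either $\hat a$ has no zero or $J=0$. Remark 1 completes the proof. □
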